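# The sharp threshold for the column-based shift in Shifted CholeskyQR3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted CholeskyQR3 factorizes an ill-conditioned $m\times n$ matrix $X$ by adding a shift $s$ to its first Gram matrix. Fan, Guan and Qiao proved that $s=11\nu[X]_g^2$ is enough, where $[X]_g$ is the largest column norm, $u$ is the unit roundoff and $\nu=mnu+n(n+1)u$. We determine how far the constant $11$ can be lowered. For the inner-product implementation with recursive summation and rounding to nearest, and asymptotically for $1\ll n\ll m$ and $mnu\ll1$, the threshold is exactly $1$. Above it, the algorithm stays stable on the same range of condition numbers. Below it, something worse than breakdown can happen. For each such shift we construct a matrix in that range on which all three Cholesky factorizations succeed and the computed $Q$-factor is orthonormal to working accuracy, yet a column of $X$ of nearly maximal norm is nearly orthogonal to its range. A smaller shift therefore cannot be made safe by retrying after a breakdown or by testing orthogonality. For $s=0$, we also give an explicit $14\times6$ example in double precision with $\kappa_2(X)<5\cdot10^8$.

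## 1 Introduction

CholeskyQR-type algorithms compute orthonormal bases of tall-skinny matrices with little communication, which makes them attractive for eigensolvers and model order reduction. These applications need a basis that is orthonormal and that also spans the input. This paper shows that the shift in Shifted CholeskyQR3 is needed for the second property, and finds how large it must be.

### 1.1 Shifted CholeskyQR3 and its properties

We call Algorithm 1 a *pass*. CholeskyQR is a pass with $s=0$, and CholeskyQR2 consists of two such passes [11]. Algorithm 2 is due to Fukaya, Kannan, Nakatsukasa, Yamamoto and Yanagisawa [6].

**Algorithm 1:** $[Q,R]=\mathrm{SCholeskyQR}(W,s)$

1. $C=W^\top W+sI$,
2. $R=\mathrm{Cholesky}(C)$,
3. $Q=WR^{-1}$.

**Algorithm 2:** $[Q_2,R_4]=\mathrm{SCholeskyQR3}(X,s)$

1. $[Q,R]=\mathrm{SCholeskyQR}(X,s)$,
2. $[Q_1,R_1]=\mathrm{SCholeskyQR}(Q,0)$ and $R_2=R_1R$,
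3. $[Q_2,R_3]=\mathrm{SCholeskyQR}(Q_1,0)$ and $R_4=R_3R_2$.

For $X\in\mathbb R^{m\times n}$ with columns $X_1,\dots,X_n$, let

$$\nu=mnu+n(n+1)u,\qquad [X]_g=\max_j\|X_j\|_2,\qquad p=[X]_g/\|X\|_2 .$$

The shift in [6] is $11\nu\|X\|_2^2$. Fan, Guan and Qiao [5] reduced it to $11\nu[X]_g^2$. For ill-conditioned $X$ in the range

$$\kappa_2(X)\le\frac1{86p\nu},\tag{1}$$

they obtain $\|Q_2^\top Q_2-I\|_F\le6\nu$ and $\|Q_2R_4-X\|_F\le(6.57p+4.87)n^2u\|X\|_2$. They also observe that CholeskyQR2, with no shift, applies when $\kappa_2(X)\le1/(8p\sqrt\nu)$.

### 1.2 Smaller shifts and their problems

A smaller shift gives a better bound on $\kappa_2(Q)$, so the search for one has continued. Guan and Fan give shifts for sparse matrices [7] and under a probabilistic model of rounding [8]. Recent analyses treat mixed precision [10] and matrix-free implementations [1]. All these results are sufficient conditions.

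In practice, the danger of a small shift is taken to be breakdown, which is visible and can be repaired. The iterated algorithm [6, Algorithm 4.1] and its variant for pyMOR [2] shift only after a Cholesky factorization has failed. Liu and Fasi [10] use shifts below their proven bound and accept the risk of breakdown.

This leaves two questions. What is the smallest constant that can replace $11$? Can one go below it by checking that the run completes and that $Q_2$ is orthonormal? We know of no published answer to either.

### 1.3 Our contributions in this work

Our first two theorems concern tall-skinny matrices with

$$\max\{1/n,\ n/m,\ mnu\}\le c_0\tag{2}$$

for a small constant $c_0$. All results refer to the implementation in Section 2, which uses binary arithmetic, rounding to nearest and inner products summed from left to right.

**Theorem 1 (Loss of a column below the threshold).** *For every $0<\varepsilon<1$ there are $c_0>0$ and $g>1$, depending only on $\varepsilon$, with the following property. Assume (2), and let $s$ be any floating-point number with $0\le s\le(1-\varepsilon)\nu g^2$. Then there is an $m\times n$ floating-point matrix $X$ with*

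$$[X]_g=g,\qquad \sigma_n(X)^2\ge(1-\varepsilon)\big(\nu[X]_g^2-s\big),\tag{3}$$

*on which Algorithm 2 completes and returns $Q_2$ with*

$$\|Q_2^\top Q_2-I\|_F\le3\nu,\qquad \min_{y\in\mathbb R^n}\|Q_2y-X_n\|_2\ge(1-\varepsilon)[X]_g.\tag{4}$$

*The second inequality persists after any number of further completed passes, shifted or not.*

The distance in (4) can never exceed $[X]_g$, so the failure is as large as possible, and no choice of triangular factor repairs it. By (3), $p\kappa_2(X)\le(\varepsilon(1-\varepsilon)\nu)^{-1/2}$, so these matrices lie far inside the range (1). They also satisfy $s+\sigma_n(X)^2\ge(1-\varepsilon)\nu[X]_g^2$, which matches the next result.

**Theorem 2 (Stability above the threshold).** *For every $0<\varepsilon<1$ there are $c_0>0$ and $C_\varepsilon$, depending only on $\varepsilon$, with the following property. Assume (1), (2), $0\le s\le11\nu[X]_g^2$ and*

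$$s+\sigma_n(X)^2\ge(1+\varepsilon)\nu[X]_g^2.\tag{5}$$

*Then Algorithm 2 completes, $\|Q_2^\top Q_2-I\|_F\le3\nu$ and $\|Q_2R_4-X\|_F\le C_\varepsilon n^2u\|X\|_2$.*

Theorem 2 follows by keeping track of leading terms in the analysis of [5, 6]. The main work is in Theorem 1. Table 1 shows what the two theorems give for the constants of [5].

**Table 1.** Constants that guarantee stability of Algorithm 2, under (1) and (2) with $c_0$ depending on $\theta$.

| Setting | Value in [5] | Sufficient | Not sufficient |
|---|---|---|---|
| $s=\theta\nu[X]_g^2$ | $\theta=11$ | $1<\theta\le11$ | $\theta<1$ |
| $s=0$ and $\kappa_2(X)\le1/(\theta p\sqrt\nu)$ | $\theta=8$ | $\theta>1$ | $\theta<1$ |

Theorem 1 also applies to any strategy that first tries $s=\theta\nu[X]_g^2$ with $0\le\theta<1$ and changes the shift only after a breakdown or a final loss of orthogonality above $3\nu$, since neither event occurs.

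We do not quantify $c_0$, so Theorems 1 and 2 are asymptotic. The last theorem shows that the failure occurs at a small size in a standard precision.

**Theorem 3 (An example in double precision).** *Let $u=2^{-53}$ and $0\le s<2^{-54}$. The $14\times6$ matrix $X$ in (18) has $\kappa_2(X)<5\cdot10^8$. Algorithm 2 completes on it, and*

$$\|Q_2^\top Q_2-I\|_F<5\cdot10^{-14},\qquad \min_y\|Q_2y-X_6\|_2\ge(1-10^{-9})[X]_g>0.7\|X\|_2 .$$

*The second inequality persists after further completed passes.*

In particular, iterated CholeskyQR that shifts only after a breakdown is not backward stable in this implementation, even within the range (1).

### 1.4 Outline and notations

Section 2 fixes the arithmetic and recalls standard bounds. Section 3 proves some properties of passes. Section 4 proves Theorems 1 and 2, Section 5 proves Theorem 3, and Section 6 discusses consequences and limitations.

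We write $\sigma_i(A)$ for the $i$-th largest singular value of $A$, $A_j$ for its $j$-th column and $|A|$ for its entrywise absolute value. The coordinate vectors are $e_i$, the vector of ones is $\mathbf 1$, and $\gamma_k=ku/(1-ku)$.

## 2 Preliminary lemmas of rounding error analysis

Let $\mathbb F$ be the binary floating-point numbers with unit roundoff $u\le2^{-10}$, so that their spacing in $[1,2]$ is $2u$. We assume no overflow or underflow. Let $\mathrm{rd}(a)$ be the element of $\mathbb F$ nearest to $a$, with ties to even, and let $fl(\cdot)$ denote evaluation with every operation rounded.

In a sum of products, each product is rounded and the results are added in increasing order of the index. A pass on $W=[w_1,\dots,w_n]$ forms $C=fl(fl(W^\top W)+sI)$. For $j=1,\dots,n$, it then computes

$$\begin{aligned}
r_{ij}&=fl\Big(\big(c_{ij}-fl(\textstyle\sum_{k<i}r_{ki}r_{kj})\big)/r_{ii}\Big),\quad i<j,\\
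z_j&=fl\big(\textstyle\sum_{k<j}r_{kj}^2\big),\qquad r_{jj}=fl\big(\sqrt{c_{jj}-z_j}\big),\\
t_j&=fl\big(\textstyle\sum_{k<j}q_kr_{kj}\big),\qquad q_j=fl\big((w_j-t_j)/r_{jj}\big).
\end{aligned}\tag{6}$$

We denote the exact differences by

$$\pi_j=c_{jj}-z_j,\qquad y_j=w_j-t_j .$$

The pass *completes* if every pivot $\pi_j$ is positive. The column $q_j$ is then a positive multiple of $y_j$, up to entrywise relative errors of at most $\gamma_2$.

**Lemma 1 (Standard bounds [9, Section 3.5 and Theorems 8.5, 10.3, 10.7]).**

(a) *For inner dimension $k$, $|fl(AB)-AB|\le\gamma_k|A||B|$.*

(b) *Substitution in a triangular system $Tx=b$ of order $n$ gives $(T+\Delta T)x=b$ with $|\Delta T|\le\gamma_n|T|$. Hence a completed pass satisfies $|QR-W|\le\gamma_n|Q||R|$.*

(c) *If the Cholesky factorization of $C$ completes, then $|R^\top R-C|\le\gamma_{n+1}|R^\top||R|$. Hence $\|R_j\|_2^2\le c_{jj}/(1-\gamma_{n+1})$.*

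(d) *(Demmel [4]) It completes if $C$ is positive definite and its symmetric scaling to unit diagonal has smallest eigenvalue greater than $n\gamma_{n+1}/(1-\gamma_{n+1})$.*

**Lemma 2 (Rounding to nearest).** *Let $a\in\mathbb F$ and $b\in\mathbb R$.*

(a) *If $|b|<u|a|/2$, then $\mathrm{rd}(a+b)=a$.*

(b) *$|\mathrm{rd}(a+b)-a|\le2|b|$.*

(c) *If $b\in\mathbb F$ and $0<b-a\le b/8$, then $\xi=\mathrm{rd}(\sqrt{b-a})$ satisfies $fl(a+\xi^2)=b$.*

*Proof.* The neighbours of $a$ are at distance at least $u|a|$, which gives (a). The number $\mathrm{rd}(a+b)$ is at least as close to $a+b$ as $a$ is, which gives (b). For (c), we have $|a+fl(\xi^2)-b|\le\gamma_3b/8<ub/2$, and (a) applies. ∎

When $\mathrm{rd}(a+b)=a$, we say that $b$ is *absorbed*.

## 3 Some properties of passes

**Lemma 3 (Two invariances).** *If two rows of $W$ are equal, then the same two rows of the computed $Q$ are equal. If $s=0$, multiplying the columns of $W$ by powers of two changes neither completion nor the computed $Q$.*

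*Proof.* In (6), every row of $Q$ is obtained from the corresponding row of $W$ by the same operations. Multiplication by a power of two commutes with rounding. ∎

The next lemma is the argument of [11] applied after column scaling. See also [3] for a column-scaled bound.

**Lemma 4 (Orthogonality after one pass).** *Let $W=VD\in\mathbb F^{m\times n}$, $m\ge n$, where $V$ has unit columns and $D$ is positive diagonal. Put $\sigma=\sigma_n(V)$, so that $\sigma\ge1/\kappa_2(W)$. If $\nu\le\sigma^2/100$, then the unshifted pass on $W$ completes, and*

$$r_{jj}\ge0.9\,\sigma\|w_j\|_2,\qquad \|Q^\top Q-I\|_F\le2.5\,\nu/\sigma^2 .$$

*Proof.* The entries of $D^{-1}CD^{-1}-V^\top V$ are at most $\gamma_m$ in modulus. The scaling of $C$ to unit diagonal therefore has smallest eigenvalue at least $(\sigma^2-n\gamma_m)/(1+\gamma_m)$, and Lemma 1(d) gives completion.

Let $S=RD^{-1}$. By Lemma 1(c), $\|S_j\|_2^2\le1.02$ and $S^\top S=V^\top V+E$ with $\|E\|_F\le1.05\nu$. Thus $\sigma_n(S)^2\ge0.98\sigma^2$, which bounds the diagonal entries of $S$ from below.

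For $Z=VS^{-1}$ we have $\|Z^\top Z-I\|_F=\|S^{-\top}ES^{-1}\|_F\le1.1\nu/\sigma^2$. Since $n^2u\le\nu/2$, Lemma 1(b) gives

$$\|Q-Z\|_F\le\gamma_n\|Q\|_F\|S\|_F\|S^{-1}\|_2\le0.53\,\nu\|Q\|_2/\sigma .$$

Hence $\|Z\|_2,\|Q\|_2\le1.02$. The result follows from $\|Q^\top Q-Z^\top Z\|_F\le(\|Q\|_2+\|Z\|_2)\|Q-Z\|_F$. ∎

We will also need to follow a pass on columns that are numerically parallel, where Lemma 4 says nothing. Such columns suffer identical rounding errors, and these cancel.

**Lemma 5 (Two neighbouring columns).** *Suppose that the first $j$ pivots of a pass are positive and that $c_{i,j+1}=c_{ij}$ for all $i<j$. Put*

$$\chi=(c_{j,j+1}-c_{jj})/\pi_j,\qquad \Delta=c_{jj}-2c_{j,j+1}+c_{j+1,j+1},$$

*and assume $|\chi|\le1/100$. Then*

$$|\pi_{j+1}-\Delta+\chi^2\pi_j|\le10uc_{jj},\qquad \|y_{j+1}-(w_{j+1}-w_j)\|_2\le(2|\chi|+17u)\|y_j\|_2 .$$

*If $\chi=0$, then also $|\pi_{j+1}-\Delta|\le17u\pi_j$.*

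*Proof.* By induction in (6), $r_{i,j+1}=r_{ij}$ for $i<j$. Therefore

$$r_{j,j+1}=fl\big((c_{j,j+1}-z_j)/r_{jj}\big),\quad z_{j+1}=fl(z_j+r_{j,j+1}^2),\quad t_{j+1}=fl(t_j+q_jr_{j,j+1}).$$

Here $c_{j,j+1}-z_j=(1+\chi)\pi_j$. The quantity $r_{jj}^2$ differs from $\pi_j$ by three rounding factors, while $r_{j,j+1}$ and each entry of $q_j$ involve two further ones. Counting the final multiplication, we get

$$fl(r_{j,j+1}^2)=(1+\chi)^2(1+\vartheta)\pi_j,\qquad fl(q_jr_{j,j+1})_i=(1+\chi)(1+\vartheta_i)(y_j)_i,$$

with $|\vartheta|,|\vartheta_i|\le\gamma_8\le8.1u$.

Now $c_{j+1,j+1}-z_j-(1+\chi)^2\pi_j=\Delta-\chi^2\pi_j$. Since $z_j\ge0$ and $z_j+\pi_j=c_{jj}$, the factor $1+\vartheta$ and the rounding of the sum $z_{j+1}$ change this by at most $10uc_{jj}$.

Next, $t_{j+1}=\mathrm{rd}(w_j+b)$ with $|b|\le(|\chi|+8.2u)|y_j|$, so Lemma 2(b) gives the second bound. If $\chi=0$, then $z_{j+1}=\mathrm{rd}(c_{jj}+\vartheta\pi_j)$, and Lemma 2(b) gives the last one. ∎

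The final lemma records the residual calculation of [5, 6] without assuming bounds on the intermediate factors.

**Lemma 6 (The residual of a completed run).** *Let $m\ge n$, $\nu\le1/100$ and $0\le s\le[X]_g^2$. If Algorithm 2 completes and $K=\max\{1,\|Q\|_2,\|Q_1\|_2,\|Q_2\|_2\}$, then $\|Q_2R_4-X\|_F\le30K^3n^2u\|X\|_2$.*

*Proof.* Write $QR=X+E_1$, $Q_1R_1=Q+E_2$, $Q_2R_3=Q_1+E_3$, $R_2=R_1R+E_4$ and $R_4=R_3R_2+E_5$. Then

$$Q_2R_4-X=E_1+E_2R+Q_1E_4+E_3R_2+Q_2E_5 .$$

By Lemma 1, each $\|E_i\|_F$ is at most $n\gamma_n$ times the product of the 2-norms of the two factors in its equation. The same lemma gives $\|R\|_2\le2\|X\|_2$, $\|R_1\|_2,\|R_3\|_2\le2K$ and $\|R_2\|_2\le4.1K\|X\|_2$. Adding the five terms proves the claim. ∎

## 4 Theoretical analysis of the threshold

The construction for Theorem 1 has three parts.

1. Many small rows are absorbed in the Gram matrix, which removes a rank-one term of norm about $\nu$. Absorption is the classical way to attain error bounds for recursive summation; see [9, Chapter 4]. If the shift does not make up for this term, a column far from the span of its predecessors can receive a tiny pivot.
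2. A chain of tiny pivots makes columns of $Q$ larger than $1/u$. The main entries of $X_n$ are then absorbed in the triangular solve.
3. The second pass meets four numerically parallel columns. A few entries whose products lie on either side of a rounding boundary keep its pivots positive.

### 4.1 General settings and assumptions

Fix $\varepsilon$ and assume (2). Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero with $c_0$, uniformly in all other data. For vectors and matrices, these symbols refer to the 2-norm. We take $c_0$ small enough for the finitely many estimates below. Note that

$$\nu=(1+o(1))mnu=o(1),\qquad n^2u=o(\nu).\tag{7}$$

### 4.2 The input matrix

Let $\alpha$ be the largest power of two with $\alpha\le\varepsilon^2/16$, and put $g=1+\alpha$. Let $s$ be as in Theorem 1.

**The leading columns.** Choose $l\in\{1,2\}$ so that $N=n-4-l$ is even, and put

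$$k=m-l-N-16,\qquad \eta=\mathrm{rd}\big((1-4u)\sqrt u\big),\qquad \lambda=kN\eta^2 .$$

Then $fl(\eta^2)<u$, $\lambda<\nu$ and $\lambda=(1+o(1))\nu$. Since $\nu g^2-\lambda\le3\alpha\nu$ and $\nu g^2-s\ge\varepsilon\nu$,

$$\lambda-s\ge(1-\varepsilon/4)(\nu g^2-s)\ge\varepsilon\nu/2.\tag{8}$$

Define $\mu=(\lambda-s)/\alpha^2$, so that $128\nu\le\mu=O(\nu)$, and $\tau=\mathrm{rd}(\sqrt{\mu-s})$. For $v\in\{\pm1\}^N$ with $\mathbf 1^\top v=0$, let

$$Y=\begin{pmatrix}(1+2u)\mathbf 1_N^\top\\ \eta\,\mathbf 1_kv^\top\\ \tau I_N\end{pmatrix},\qquad Y^\top Y=(1+2u)^2\mathbf 1\mathbf 1^\top+\frac\lambda Nvv^\top+\tau^2I .$$

The eigenvalue of $Y^\top Y$ on $v$ is

$$\Lambda=\lambda+\tau^2=(1+o(1))(1+\alpha^2)\mu.\tag{9}$$

**The connecting vector.** If $s$ is a multiple of $u/2$, let $\zeta=3/8$ and $h_0=u/2$. Otherwise, let $\zeta=3/4$ and $h_0=u$. In both cases, $h_0$ is the spacing of $\mathbb F$ near $\zeta$, and some multiple $s_1$ of $h_0$ satisfies $|s-s_1|<h_0/2$. The spacing near $\alpha^2\zeta$ is $h=\alpha^2h_0$. Put

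$$\beta=\sqrt{\zeta/(1+\alpha^2)},\qquad \hat x=Yv/\|Yv\|_2,\qquad x=\mathrm{rd}(\beta\hat x).$$

**The last fifteen rows.** Let $\rho$ be the power of two in $(u^{1/5}/2,u^{1/5}]$, and put $\delta=\rho^2$. Thus $u=o(\delta^2)$ and $\delta^3=o(u)$. Let $\omega=\mathrm{rd}(\sqrt{(1-\alpha^2)/2})$.

Let $\phi$ be a multiple of $\rho^7/8$ nearest to $\sqrt{h/2}-\tfrac34\rho^7$, and put $\phi_\pm=\phi\pm\rho^7$. These three numbers belong to $\mathbb F$ because $\sqrt h/\rho^7=\Theta(u^{-9/10})$. Moreover,

$$\sqrt{\phi\phi_+}\le\frac{\phi+\phi_+}2\le\sqrt{h/2}-\frac{\rho^7}8,\qquad \phi_+\ge\sqrt{h/2}+\frac{\rho^7}8 .$$

The relative gaps are of order $u^{9/10}$, so they survive rounding:

$$fl(\phi\phi_+)<h/2<fl(\phi_+^2)<h.\tag{10}$$

The left half of the following array defines $M\in\mathbb F^{15\times4}$. The entries $\xi_1,\dots,\xi_4$ will be fixed in Lemma 8, where the matrix $F$ in the right half also appears.

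$$\begin{array}{r|cccc|cccc}
&M_1&M_2&M_3&M_4&F_1&F_2&F_3&F_4\\\hline
1&\alpha/4&0&0&\omega&\alpha/4&\alpha/4&\alpha/4&\alpha/4\\
2&\alpha/4&0&0&-\omega&\alpha/4&\alpha/4&\alpha/4&\alpha/4\\
3&\rho&-\rho&0&0&\rho&\rho-\rho^3&\rho-\rho^3&\rho-\rho^3\\
4&0&\rho&-\rho&0&0&\rho^3&\rho^3-\rho^5&\rho^3-\rho^5\\
5&0&0&\rho&-\rho&0&0&\rho^5&\rho^5-\rho^7\\
6&0&15/16&0&0&0&15\delta/16&15\delta/16&15\delta/16\\
7&0&0&15/16&0&0&0&15\delta^2/16&15\delta^2/16\\
8&\xi_1&0&0&0&\xi_1&\xi_1&\xi_1&\xi_1\\
9&0&\xi_2&0&0&0&\delta\xi_2&\delta\xi_2&\delta\xi_2\\
10&\phi&0&\rho^3&0&\phi&\phi&\phi_+&\phi_+\\
11&\phi&0&-\rho^3&0&\phi&\phi&\phi_-&\phi_-\\
12&\phi&0&0&\rho&\phi&\phi&\phi&\phi_+\\
13&\phi&0&0&-\rho&\phi&\phi&\phi&\phi_-\\
14&0&0&\xi_3&0&0&0&\delta^2\xi_3&\delta^2\xi_3\\
15&0&0&0&\xi_4&0&0&0&\delta^3\xi_4
\end{array}\tag{11}$$

The input is the $m\times n$ matrix

$$X=\begin{pmatrix}gI_l&0\\0&X'\end{pmatrix},\qquad X'=\begin{pmatrix}Y&xe_1^\top\\0&M\end{pmatrix}.\tag{12}$$

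The block $gI_l$ only fixes $[X]_g$ and the parity of $N$. In every pass it stays positive diagonal and does not interact with $X'$, so we omit it when following the computation.

Let $a_1,\dots,a_4$ be the last four columns of $X'$. In Section 4.3, the indices $1,\dots,4$ on $c_{ij},r_{ij},q_j,\pi_j,y_j$ refer to the last four columns, and row numbers refer to (11).

### 4.3 Some lemmas for proving Theorem 1

**Lemma 7 (The leading columns).** *The pass on $Y$ with shift $s$ completes, and its output $Q_Y$ has singular values in $[1/2,2]$. In the first pass on $X'$, let $r\in\mathbb F^N$ be the part of column $N+1$ of $R$ above the diagonal. Then $r$ does not depend on $M$, and*

$$z:=fl(r^\top r)=\zeta+o(1),\qquad f:=fl\big(x-fl(Q_Yr)\big)=-\alpha^2x+o(1).\tag{13}$$

*Proof.* After the first row, each partial sum in $fl(Y^\top Y)$ equals $1+4u$. Both neighbours of this number are at distance $2u$, so the next $k$ terms $\pm fl(\eta^2)$ are absorbed. The computed shifted Gram matrix is therefore $H+O(u)$, where

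$$H=(1+2u)^2\mathbf 1\mathbf 1^\top+\mu I .$$

By (7) and Lemma 1(c,d), its factorization completes with $R_Y^\top R_Y=H+o(\mu)$. In particular, $\|R_Y^{-1}\|_2=O(\nu^{-1/2})$ and $\|R_Y\|_F=O(\sqrt n)$.

The matrices $Y^\top Y$ and $H$ commute. The ratio of their eigenvalues is $\Lambda/\mu$ on $v$, and lies between $\tau^2/\mu$ and $1$ on $v^\perp$, where $0.99\le\tau^2/\mu\le1+o(1)$. For $Z=YR_Y^{-1}$ we have

$$ZZ^\top=YH^{-1/2}(I+o(1))H^{-1/2}Y^\top .$$

By (9), the singular values of $Z$ lie in $[0.9,1.1]$, and $ZZ^\top x=(1+\alpha^2)x+o(1)$.

Lemma 1(b) gives $\|Q_YR_Y-Y\|_F=O(\nu)\|Q_Y\|_2$, so $Q_Y=Z+O(\sqrt\nu)$. The vector $r$ is obtained by substitution from $R_Y^\top r=fl(Y^\top x)$. By Lemma 1(a,b), the errors in the right-hand side and in the matrix are both $O(\nu)$. Hence $r=Z^\top x+O(\sqrt\nu)$.

It follows that $r^\top r=(1+\alpha^2)\beta^2+o(1)$ and $x-Q_Yr=-\alpha^2x+o(1)$. Evaluating these expressions adds errors of $O(n^{3/2}u)=o(1)$. ∎

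**Lemma 8 (The first pass).** *There are $\xi_1,\dots,\xi_4\in\mathbb F$ such that*

$$M^\top M=\mathrm{diag}(\alpha^2\beta^2,1,1,1)+o(1),\qquad \xi_4=\alpha+o(1),\tag{14}$$

*and the first pass on $X'$ completes. Its last four output columns are $q_j=\delta^{-j}f_j$, where $f_j=\binom{f}{F_j}$.*

*Proof.* Let $s_2$ be a multiple of $2u$ nearest to $s$. We aim for the following diagonal entries of the unshifted Gram matrix, all of which belong to $\mathbb F$:

$$b_1=z+\delta^2-s_1=\zeta+o(1),\qquad b_2=b_3=b_4=1+\delta^2-s_2=1+o(1).$$

Just before the row containing $\xi_j$, the partial sum of $fl(a_j^\top a_j)$ is, up to $o(1)$,

$$\beta^2+\alpha^2/8,\qquad 225/256,\qquad 225/256,\qquad 1-\alpha^2$$

for $j=1,2,3,4$. These fall short of $b_j$ by $\alpha^2(\beta^2-1/8)$, $31/256$, $31/256$ and $\alpha^2$, again up to $o(1)$. Each shortfall is positive and less than $b_j/8$. Lemma 2(c) thus provides $\xi_j$ that makes the next partial sum exactly $b_j$. The only later nonzero terms are the four terms $fl(\phi^2)<h_0/2$ in the first sum, and they are absorbed. This choice gives (14).

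Adding the shift now produces

$$c_{11}=z+\delta^2,\qquad c_{22}=c_{33}=c_{44}=1+\delta^2 .$$

The first equality uses $|s-s_1|<h_0/2$. The others use $|s-s_2|\le u$ and the fact that $1+\delta^2$ has an even significand.

From (11), $c_{12}=c_{23}=c_{34}=-\delta$ and $c_{13}=c_{14}=c_{24}=0$, because nonzero terms in the last three sums cancel in consecutive pairs. The columns $a_2,a_3,a_4$ also have zero Gram entries with the leading $N$ columns. Hence (6) gives, exactly, $r_{jj}=\delta$ and $r_{j,j+1}=-1$, and all other entries in the last three columns of $R$ vanish.

With $f_j=\delta^jq_j$, the triangular solve becomes

$$f_1=\binom{f}{M_1},\qquad f_{j+1}=\mathrm{rd}(f_j+\delta^ja_{j+1}),\quad j=1,2,3 .$$

In rows 1 and 2, the terms $\pm\delta^3\omega=o(u)$ are absorbed by $\alpha/4$. Every other addition is exact, and the results are those listed in (11). ∎

Let $\tilde a_4$ be $a_4$ with its entries $\pm\omega$ replaced by zeros. The last step of the proof shows that

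$$f_2-f_1=\delta a_2,\qquad f_3-f_2=\delta^2a_3,\qquad f_4-f_3=\delta^3\tilde a_4.\tag{15}$$

**Lemma 9 (The second pass).** *The second pass completes. If $V$ is its output with the columns normalized, then $V^\top V=I+o(1)$.*

*Proof.* By Lemma 3, we may replace the last four input columns by $f_1,\dots,f_4$.

*The Gram matrix.* The leading $N$ columns vanish in the last fifteen rows, and the $f_j$ agree in all other rows. So the four columns have identical computed inner products with each leading column. For the same reason, all sums $fl(f_i^\top f_j)$ have a common partial sum after row 2, which is at least $\alpha^2/8$.

Products from rows 4, 5, 7, 14 and 15 are $O(\rho^6)=o(u)$ and are absorbed. In rows 3, 6, 8 and 9, the columns $f_2,f_3,f_4$ agree. After row 9, every partial sum equals

$$\alpha^4\beta^2+\alpha^2\beta^2+o(1)=\alpha^2\zeta+o(1)$$

by (13) and (14), and the spacing there is $h$. In rows 10 to 13, by (10), a product $\phi_+^2$ increases its sum by exactly $h$, and every other product is absorbed. Therefore

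$$c_{12}=c_{13}=c_{14},\quad c_{22}=c_{23}=c_{24},\quad c_{33}=c_{34}=c_{22}+h,\quad c_{44}=c_{22}+2h.\tag{16}$$

Only the last fifteen rows can cause different rounding errors in these sums. Since $f_1^\top(f_2-f_1)=-\delta^2$ and $\|f_2-f_1\|_2^2=(1+o(1))\delta^2$, we also have

$$c_{12}-c_{11}=-\delta^2+O(u),\qquad c_{11}-2c_{12}+c_{22}=(1+o(1))\delta^2.\tag{17}$$

*The pivots.* The first $N+1$ input columns form the matrix $\begin{pmatrix}Q_Y&f\\0&M_1\end{pmatrix}$. Its singular values are $\Theta(1)$ by Lemma 7 and (14). By Lemma 4, the first $N+1$ pivots are positive and the corresponding output columns are orthonormal up to $o(1)$. Also, $\pi_1=\Theta(1)$ and $y_1=O(1)$.

We now apply Lemma 5 three times. For the pair $f_1,f_2$, (17) gives $\chi=O(\delta^2)$. For the other two pairs, (16) gives $\chi=0$ and $\Delta=h$. Together with (15), this yields

$$\begin{aligned}
\pi_2&=(1+o(1))\delta^2,& y_2&=\delta a_2+O(\delta^2),\\
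\pi_3&=h+O(u\delta^2),& y_3&=\delta^2a_3+O(u\delta),\\
\pi_4&=h+O(u^2),& y_4&=\delta^3\tilde a_4+O(u\delta^2).
\end{aligned}$$

Since $h=\Theta(u)$, all pivots are positive.

*The output.* Since $u=o(\delta)$, the last three normalized output columns are $a_2$, $a_3$ and $\tilde a_4/\alpha$, up to $o(1)$. By (11) and (14), these three vectors are orthonormal up to $o(1)$. They are supported on the last fifteen rows. There the first $N$ output columns vanish, and the next one is $M_1/r_{11}+O(u)$ with $r_{11}=\Theta(1)$. Their inner products with $M_1$ are $-\delta$, $0$ and $0$. This proves $V^\top V=I+o(1)$. ∎

### 4.4 Proof of Theorem 1

*Proof.* Take $X$ from (12) and Lemma 8. The columns of $X'$ have norms at most $1+o(1)$, so $[X]_g=g$. By Lemmas 8 and 9, the first two passes complete. Lemma 4 with $\sigma=1-o(1)$ shows that the third completes and that $\|Q_2^\top Q_2-I\|_F\le3\nu$.

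Let $d$ be the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ in rows 1 and 2 of (11). These two rows of $Q$ are equal. By Lemma 3, they stay equal in every later pass. Thus $d^\top Q_2=0$ exactly, and for every $y$,

$$\|Q_2y-X_n\|_2\ge d^\top X_n=\sqrt2\,\omega=\sqrt{1-\alpha^2}+O(u)\ge(1-\varepsilon)g .$$

The same argument applies after further passes.

It remains to bound $\sigma_n(X)$. Replacing $x$ by $\beta\hat x$ changes the singular values by $O(u)=o(\sqrt\nu)$, so we make this replacement. Write $y\in\mathbb R^N$ as $y=tv/\sqrt N+y_\perp$ with $y_\perp\perp v$, and let $b\in\mathbb R^4$. Since $Yy_\perp\perp\hat x$, (14) and $\nu=o(1)$ give

$$\Big\|X'\binom yb\Big\|_2^2\ge(\sqrt\Lambda\,t+\beta b_1)^2+(1-o(1))\alpha^2\beta^2b_1^2+\tau^2\|y_\perp\|_2^2+\nu\|b\|_2^2 .$$

By (9), the minimum of the first two terms over $b_1$ is

$$(1-o(1))\frac{\alpha^2}{1+\alpha^2}\Lambda t^2=(1-o(1))(\lambda-s)t^2 .$$

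Both $\tau^2$ and $\nu$ are at least $\lambda-s$. Hence $\sigma_n(X)^2\ge(1-o(1))(\lambda-s)$, and (8) gives (3). ∎

**Remark 1.** The number $g$ is fixed before $s$ and $X$. Theorem 1 therefore applies without circularity to any rule that computes the shift from $m$, $n$, $u$ and $[X]_g$.

### 4.5 Proof of Theorem 2

*Proof.* The estimates are homogeneous, so assume $[X]_g=1$. Write $\sigma=\sigma_n(X)$, so that (1) reads $\sigma\ge86\nu$. Put $\bar\nu=(1+\varepsilon/2)\nu$.

In the first pass, $\|C-X^\top X-sI\|_2\le n\gamma_m+O(u)=(1+o(1))\nu$. By (5), $\lambda_{\min}(C)\ge\varepsilon\nu/2$, while $c_{jj}\le1+o(1)$. By (7) and Lemma 1(c,d), the factorization completes with

$$R^\top R=X^\top X+sI+E,\qquad \|E\|_2\le\bar\nu,\qquad \sigma_n(R)^2\ge\varepsilon\nu/2 .$$

For $y\ne0$, the ratio $\|Ry\|_2^2/\|Xy\|_2^2$ lies between

$$L_-=\min\{1,\ 1+(s-\bar\nu)/\sigma^2\}\quad\text{and}\quad L_+=1+(s+\bar\nu)/\sigma^2 .$$

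If $s\ge\bar\nu$, then $L_-=1$ and $L_+\le1+13/(86^2\nu)$. If $s<\bar\nu$, then

$$1/L_-\le L_+/L_-=1+\frac{2\bar\nu}{\sigma^2+s-\bar\nu}\le7/\varepsilon .$$

In both cases, $Z=XR^{-1}$ satisfies $\|Z\|_2=O(1)$ and $\nu\kappa_2(Z)^2\le1/500$.

By Lemma 1(b), $Q=(X+E_1)R^{-1}$ with $\|E_1\|_F\le2n^2u\|Q\|_2$. Since $n^2u\|R^{-1}\|_2=o(1)$, we get $\|Q\|_2=O(1)$, and then $\|E_1\|_2=o(\sigma)$. Thus $\|(X+E_1)y\|_2=(1+o(1))\|Xy\|_2$ for all $y$, and $\kappa_2(Q)=(1+o(1))\kappa_2(Z)$.

Lemma 4 now applies to $Q$ and gives $\|Q_1^\top Q_1-I\|_F\le0.025$. Applied to $Q_1$, it gives $\|Q_2^\top Q_2-I\|_F\le3\nu$. The residual bound follows from Lemma 6 with $K=O(1)$. ∎

## 5 An example in double precision

The example below uses the same mechanism. Its computed values are derived in the proof, with no reliance on a machine experiment. None of them is near overflow or underflow.

### 5.1 The input matrix

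In this section, let

$$u=2^{-53},\qquad \delta=2^{-24},\qquad \omega=\tfrac12(1-2^{-40}),\qquad \phi=2^{-28}(1-3\cdot2^{-50}),$$

and let

$$X=\begin{pmatrix}
1&1&0&0&0&0\\
0&9\cdot2^{-29}&3/4&0&0&0\\
0&0&3/32&0&0&0\\
0&0&3/16&0&0&\omega\\
0&0&3/16&0&0&-\omega\\
0&0&3/16&0&0&\omega\\
0&0&3/16&0&0&-\omega\\
0&0&\delta&-1&0&0\\
0&0&0&\delta&-1&0\\
0&0&0&0&\delta&-2^{-16}\\
0&0&\phi&0&2^{-28}&0\\
0&0&\phi&0&-2^{-28}&0\\
0&0&\phi&0&0&2^{-20}\\
0&0&\phi&0&0&-2^{-20}
\end{pmatrix}.\tag{18}$$

Again, $a_1,\dots,a_4$ are the last four columns, and $\tilde a_4$ is $a_4$ with the entries $\pm\omega$ replaced by zeros.

### 5.2 Proof of Theorem 3

*Proof.* *The condition number.* We have $X=X_0\,\mathrm{diag}(T,I_4)$, where $X_0=[e_1,e_2,a_1,\dots,a_4]$ and $T$ is the leading $2\times2$ block of $X$. Up to an error of norm $10^{-6}$, $X_0^\top X_0$ is the identity except for the block $\begin{pmatrix}1&3/4\\3/4&729/1024\end{pmatrix}$. The smallest eigenvalue of this block is at least its determinant divided by its trace, which is $153/1753$. Hence $\sigma_6(X_0)\ge0.29$. Also, $\sigma_2(T)\ge9\cdot2^{-29}/1.42$ and $\|X\|_2\le1.42$. These bounds give $\kappa_2(X)<5\cdot10^8$.

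*The first pass.* The computed Gram matrix is tridiagonal. Its diagonal and superdiagonal are

$$\big(1,\ 1+2^{-52},\ \tfrac{729}{1024}+\delta^2,\ 1+\delta^2,\ 1+\delta^2,\ 1+2^{-32}\big),\qquad \big(1,\ 27\cdot2^{-31},\ -\delta,\ -\delta,\ -2^{-16}\delta\big).$$

Here $1+81\cdot2^{-58}$ rounds to $1+2^{-52}$, $fl(\omega^2)=(1-2^{-39})/4$, and the terms $fl(\phi^2)$ and $2^{-56}$ are absorbed. The shift is absorbed too. The Cholesky factorization is exact, and $R$ is bidiagonal with diagonal and superdiagonal

$$(1,\ 2^{-26},\ \delta,\ \delta,\ \delta,\ 1),\qquad (1,\ 27/32,\ -1,\ -1,\ -2^{-16}).$$

Consequently, $Q=[e_1,\ \tfrac98e_2,\ \delta^{-1}f_1,\ \delta^{-2}f_2,\ \delta^{-3}f_3,\ 2^{56}f_4]$, where

$$f_1=a_1-\tfrac{243}{256}e_2,\quad f_2=f_1+\delta a_2,\quad f_3=f_2+\delta^2a_3,\quad f_4=f_3+2^{-56}\tilde a_4 .$$

The only inexact operations in this solve are the absorptions of $\pm2^{-56}\omega$ by $3/16$, where the spacing is $2^{-55}$.

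Rows 4 to 7 of $Q$ are equal. By Lemma 3, the unit vector $d=(e_4-e_5+e_6-e_7)/2$ is exactly orthogonal to the output of every later pass. Since $d^\top X_6=1-2^{-40}$ and $1\le[X]_g\le1+2^{-32}$, the bound on the distance follows once we show completion.

*The second pass.* We rescale the last four columns to $f_1,\dots,f_4$ and index them by $1,\dots,4$. They agree in rows 1 to 7, with second entry $-51/256$. After row 7, every partial sum of $fl(f_i^\top f_j)$ equals $G=12393/65536$, where the spacing is $h=2^{-55}$.

Row 8 adds $\delta^2$ to $c_{11}$ only, and the products from rows 9 and 10 are absorbed. Rows 11 to 14 have the same form as rows 10 to 13 of $F$ in (11), with $\phi_\pm=\phi\pm2^{-76}$. The inequalities (10) hold because

$$fl(\phi\phi_+)=2^{-56}(1-2^{-49}),\qquad fl(\phi_+^2)=2^{-56}(1+2^{-49}).$$

Thus (16) holds, with $c_{11}=G+\delta^2$ and $c_{12}=c_{22}=G$.

The first two output columns are exactly $e_1$ and $e_2$. Moreover, $\pi_1=153/1024+\delta^2$ and $y_1=a_1-\tfrac34e_2$. Lemma 5 applies first with $|\chi|\le7\delta^2$ and $\Delta=\delta^2$, and then twice with $\chi=0$ and $\Delta=h$. It gives $\delta^2/2<\pi_2<2\delta^2$, $h/2<\pi_3,\pi_4<2h$ and

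$$\|y_2-\delta a_2\|_2\le6\delta^2,\quad \|y_3-\delta^2a_3\|_2\le18u\delta,\quad \|y_4-2^{-56}\tilde a_4\|_2\le18u\delta^2 .$$

So the pass completes. Since $\|2^{-56}\tilde a_4\|_2\ge\delta^3$, all three relative errors are below $10^{-6}$.

*The third pass.* The pairwise cosines of $e_1,e_2,y_1,a_2,a_3,\tilde a_4$ are at most $3\delta$ in modulus. Those of the columns of $Q_1$ are therefore below $10^{-5}$. Lemma 4 gives completion and $\|Q_2^\top Q_2-I\|_F\le3\nu=378u<5\cdot10^{-14}$. ∎

## 6 Discussions and conclusions

Under (1) and (2), and for the implementation (6), worst-case stability is decided asymptotically by comparing $s+\sigma_n(X)^2$ with $\nu[X]_g^2$. The shift of Fan, Guan and Qiao can be divided by any fixed number between $1$ and $11$, excluding $11$, and by no number greater than $11$. Below the threshold, completion and orthogonality together do not imply a small residual.

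Lemma 6 suggests a safeguard for those who use a smaller shift. Since $\|Q\|_2\le\sqrt n\,[Q]_g$, bounds on $[Q]_g$ and $[Q_1]_g$ certify the residual once $Q_2$ is known to be orthonormal. Their squares are, up to rounding, the largest diagonal entries of the second and third Gram matrices, so this check costs $O(n)$ comparisons. It rejects our examples, where $[Q]_g>1/u$.

The lower bounds have three limitations. First, the factor $m$ comes from recursive summation of the Gram matrix, and the control of the second pass uses the order of operations in (6). We claim no lower bound for other implementations. Second, the matrices in Theorem 1 have $p$ close to $n^{-1/2}$, so rules that use more information than $[X]_g$ may do better on other inputs. Third, the rounding errors in the construction are deliberately biased. The results do not conflict with the probabilistic analysis in [8], and they do not say how often the failure occurs in applications.
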